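# A short proof of the facet theorem for lifted flow pack inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Atamtürk's theorem that a lifted flow pack inequality defines a facet of the single node fixed-charge flow polytope when the flow pack facet conditions hold and the restriction it is lifted from is full-dimensional. The proof solves no lifting problem and uses no lifting theorem. The published statement needs one degenerate exception, and one of its conditions has two readings. We settle both points.

## 1. Introduction

Consider a node with demand $b$, a set $N^+$ of entering arcs and a set $N^-$ of leaving arcs. Each arc $i\in N=N^+\cup N^-$ has a capacity $u_i>0$, a flow $y_i$ and a binary variable $x_i$ that opens it. Writing $y(A)=\sum_{i\in A}y_i$, and likewise for other vectors, the single node fixed-charge flow set is

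$$S=\{(x,y)\in\{0,1\}^N\times\mathbb R_+^N:\ y(N^+)-y(N^-)\le b,\ \ y_i\le u_ix_i\ \ \forall i\in N\}.$$

The facets of $\operatorname{conv}(S)$ are a standard source of cuts for mixed 0–1 programs.

Flow cover inequalities are due to Padberg et al. [10] and Van Roy and Wolsey [13], and are lifted by Gu et al. [4]. Stallaert [12] finds a complementary family, and Marchand and Wolsey [8] obtain related inequalities from knapsack sets with a continuous variable. Atamtürk [1] introduces the lifted flow pack inequalities. His main result, Theorem 2 of [1], gives conditions under which they define facets. Its proof rests on sequence independent lifting [5,14], a framework developed further in [2] and surveyed for $S$ by Louveaux and Wolsey [7]. The unlifted inequalities also follow from submodularity [3]. Shi et al. [11] and Li et al. [6] establish subadditivity of lifting functions for related sets with a concave constraint.

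Here we prove Atamtürk's theorem directly. In Section 2, validity is obtained by counting arcs, and the facet property, under the full-dimensionality and facet conditions of [1], from three families of tight points. One degenerate case must be excepted, in which the inequality is a sum of bounds. In Section 3, we decide the additional instances admitted by a looser reading of the facet conditions.

## 2. Lifted flow pack facets

We first recall the definitions of [1]. Let $C^+\subseteq N^+$ and $C^-\subseteq N^-$ form a *flow pack*, that is,

$$\mu=b-u(C^+)+u(C^-)>0.$$

Choose $L^+\subseteq N^+\setminus C^+$ and $L^-\subseteq N^-\setminus C^-$, and put

$$K=N^-\setminus(C^-\cup L^-),\qquad D=C^+\cup K.$$

Let $i_1,\dots,i_r$ be the arcs of $L^+\cup C^-$ with capacity greater than $\mu$, ordered so that their capacities are $a_1\ge\dots\ge a_r$. We extend this sequence by $a_k=\mu$ for $k>r$, and set $w_k=a_1+\dots+a_k$, with $w_0=0$. For $t\ge0$, let

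$$\phi(t)=\begin{cases}k\mu, & w_k\le t<w_{k+1}-\mu,\quad 0\le k<r,\\ k\mu-w_k+t, & w_k-\mu\le t<w_k,\quad 1\le k\le r,\\ r\mu-w_r+t, & w_r\le t.\end{cases}$$

With $t^+=\max\{t,0\}$, the *lifted flow pack inequality* is

$$\begin{aligned}&\sum_{j\in C^+}\big[y_j+\phi(u_j)(1-x_j)\big]+\sum_{i\in L^+}(y_i-\mu x_i)+\sum_{i\in C^-}(u_i-\mu)^+(1-x_i)\\&\qquad+\sum_{j\in L^-}(\alpha_jy_j+\beta_jx_j)-y(K)\le u(C^+),\end{aligned}\tag{1}$$

where $(\alpha_j,\beta_j)$ is any member of the following set $G_j$. Let $l$ be the largest index in $\{0,\dots,r\}$ with $w_l-\mu\le u_j$, and let $\delta=u_j-w_l+\mu$. Then $G_j$ consists of $(-1,0)$, the pairs

$$\Big(\frac{\mu}{a_k}-1,\ \mu\Big(k-1-\frac{w_k-\mu}{a_k}\Big)\Big),\qquad 2\le k\le l,\tag{2}$$

and, if $l\ge1$ and $\delta>0$, the pair

$$(0,\ l\mu-w_l)\ \text{ if }\delta\le\mu\text{ or }l=r,\qquad\Big(\frac\mu\delta-1,\ \mu\Big(l-\frac{u_j}{\delta}\Big)\Big)\ \text{ otherwise.}\tag{3}$$

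### 2.1. Validity of lifted flow pack inequalities

We complement the variables of the pack. Let $(z_i,v_i)=(1-x_i,\,u_i-y_i)$ for $i\in C^+\cup C^-$, and $(z_i,v_i)=(x_i,y_i)$ for all other arcs. The possible values of $(z_i,v_i)$, which we call the *states* of arc $i$, are

- $(1,u_i)$ and $(0,t)$, $0\le t\le u_i$, for an arc in the pack;
- $(0,0)$ and $(1,t)$, $0\le t\le u_i$, for any other arc.

With $J=D\cup L^-$ and $I=N\setminus J$, the balance constraint becomes

$$v(I)\le\mu+v(J).\tag{4}$$

Inequality (1) becomes

$$p\le c(J),\tag{5}$$

where

$$p=\sum_{i\in L^+}(v_i-\mu z_i)+\sum_{i\in C^-}(u_i-\mu)^+z_i,\qquad c_j=\begin{cases}v_j-\phi(u_j)z_j,& j\in C^+,\\ v_j,& j\in K,\\ -\alpha_jv_j-\beta_jz_j,& j\in L^-.\end{cases}$$

Let $H=L^+\cup\{i\in C^-:u_i>\mu\}$ be the set of arcs that occur in $p$, and let $\psi(t)=t-\phi(t)$. The definition of $\phi$ says that, for every $k\ge1$,

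$$\psi(t)=\min\{t-(k-1)\mu,\ w_k-k\mu\}\qquad\text{for }w_{k-1}\le t\le w_k.\tag{6}$$

**Proposition 1.** *We have $c_j\ge\psi(v_j)$ in every state of every arc $j\in J$. Equality holds in the state $(1,u_j)$ if $j\in C^+$, and in two distinct states of the form $(1,t)$ if $j\in L^-$ and $r\ge1$.*

**Proof.** For $j\in C^+$ in the state $(1,u_j)$, we have $c_j=\psi(u_j)$. In all other cases with $j\in D$, and for $j\in L^-$ when $r=0$, we have $c_j=v_j\ge\psi(v_j)$.

Let $j\in L^-$ and $r\ge1$. Both sides vanish in the state $(0,0)$, so we must compare $-\alpha_jt-\beta_j$ with $\psi(t)$ on $[0,u_j]$. Cut this interval into pieces of positive length at the points $w_k-\mu$, $1\le k\le l$. On the first piece $\psi(t)=t$, and on a piece starting at $w_r-\mu$ the function $\psi$ is constant. On a piece starting at $w_k-\mu$ with $k<r$,

$$\psi(t)=w_k-k\mu+(t-w_k)^+.$$

The chord over such a piece has slope $(1-\mu/\lambda)^+$, where the length $\lambda$ of the piece is $a_{k+1}$, or possibly less for the last piece.

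Thus $\psi$ is convex on each piece, and the slopes of successive chords are nonincreasing. The chords therefore form a concave function lying above $\psi$. Hence the line through any chord lies above $\psi$ on all of $[0,u_j]$, and meets it at both ends of the chord.

These lines are exactly $-\alpha t-\beta$ for $(\alpha,\beta)\in G_j$. Indeed, $(-1,0)$ gives the first chord, (2) gives the line of slope $1-\mu/a_k$ through $(w_k-\mu,\,w_k-k\mu)$, and (3) gives the chord over $[w_l-\mu,\,u_j]$. $\square$

**Proposition 2.** *Inequality (1) is valid for $S$.*

**Proof.** Fix a point of $S$. By (6), for each $j\in J$ there is an integer $m_j\ge0$ with $\psi(v_j)=\max\{v_j,w_{m_j}\}-m_j\mu$: take $k-1$ or $k$, according to which term attains the minimum. Let $m=\sum_{j\in J}m_j$. Since the $a_k$ are nonincreasing, $\sum_{j\in J}w_{m_j}\ge w_m$. Therefore

$$c(J)\ \ge\ \sum_{j\in J}\psi(v_j)\ \ge\ \max\{v(J),w_m\}-m\mu.\tag{7}$$

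Let $A=\{i\in H:z_i=1\}$, so that $p=v(A)-\mu|A|$. If $|A|\le m$, then $p\le\sum_{i\in A}(u_i-\mu)\le w_m-m\mu$. If $|A|>m$, then (4) gives $p\le v(J)-m\mu$. In both cases (7) yields $p\le c(J)$. $\square$

### 2.2. Strength of lifted flow pack inequalities

Let $S^0$ be the restriction of $S$ obtained by fixing $(x_j,y_j)=(1,u_j)$ for $j\in C^+$ and $(x_j,y_j)=(0,0)$ for $j\in L^-$. Suppose that $S^0$ is full-dimensional in the remaining variables. Then $S$ is full-dimensional too, because moving a fixed arc to another state only relaxes the balance constraint. Moreover, each $i\in C^-$ is closed at some point of $S^0$, and (4) at that point gives

$$u_i-\mu\le u(K)\qquad\text{for all }i\in C^-.\tag{8}$$

The facet conditions, from Proposition 1 of [1], are the following.

- **(F1)** If $|D|\ge2$, then $u_i>\mu$ for all $i\in L^+$, and either $L^+\ne\emptyset$ or $\mu<u_k<\mu+u(D)$ for some $k\in C^-$.
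- **(F2)** If $|D|=1$, then $u_i>\mu$ for all $i\in L^+$, and either $L^+\ne\emptyset$ or $\mu<u_k$ for some $k\in C^-$.
- **(F3)** If $D=\emptyset$, then $L^+$ consists of a single arc $i$, and $u_i\ge\mu$.

In [1] the upper bound in (F1) is written $b+u(N^-)$. It is stated before $L^-$ is introduced, when $N^-=C^-\cup K$, and it then equals $\mu+u(D)$. Section 3 treats the reading in which the bound also includes $u(L^-)$.

**Theorem 3.** *Let $(C^+,C^-)$ be a flow pack and let $(\alpha_j,\beta_j)\in G_j$ for $j\in L^-$. Suppose that $S^0$ is full-dimensional and that (F1)–(F3) hold. Then (1) is facet-defining for $\operatorname{conv}(S)$, except when $r=0$ and $L^-\neq\emptyset$, in which case it is not.*

This is Theorem 2 of [1], where the exception is not noted. The exception does occur: take $y_1-y_2\le1$ with unit capacities, an empty pack, $L^+=\{1\}$ and $L^-=\{2\}$.

**Proof.** If $r=0$, the conditions force $D=\emptyset$, $L^+=\{i\}$ and $u_i=\mu$. Then (1) is the sum of $y_i-u_ix_i\le0$ and the bounds $-y_j\le0$, $j\in L^-$, so it defines no facet if $L^-\ne\emptyset$. We now exclude that case. Thus $r\ge1$ whenever $C^+\cup L^-\ne\emptyset$.

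Let $F$ be the set of points of $S$ at which (5) is tight. It contains $(z,v)=0$. Hence it suffices to show that every linear form

$$h=\sum_{i\in N}(\pi_iv_i+\rho_iz_i)$$

vanishing on $F$ is a multiple of the nonzero form $p-c(J)$. In the points below, arcs that are not mentioned are in the state $(0,0)$.

*Step 1: variables absent from (5).* For small $\varepsilon>0$, each of the following states of a single arc gives a feasible point with $p=c(J)=0$:

- $(1,0)$ or $(1,\varepsilon)$ for an arc of $N^+\setminus(C^+\cup L^+)$;
- $(0,\varepsilon)$ for $i\in C^-$, and also $(1,u_i)$ if $u_i\le\mu$;
- $(1,0)$ for an arc of $K$.

So $\pi_i=\rho_i=0$ on $I\setminus H$, $\pi_i=0$ on $C^-$, and $\rho_j=0$ on $K$. These equalities are preserved when a multiple of $p-c(J)$ is subtracted from $h$.

*Step 2: one arc of $H$.* Let $i\in H$. If $i\in L^+$, take any $s$ with $0\le s\le\min\{u_i-\mu,\,u(D)\}$. If $i\in C^-$, take $s=u_i-\mu$, which is at most $u(D)$ by (8). Put $i$ in the state $(1,\mu+s)$. Give the arcs of $D$ any values $v_j\in[0,u_j]$ with $v(D)=s$, taking $z_j=0$ on $C^+$ and $z_j=1$ on $K$. Then (4) holds and $p=s=c(J)$, so

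$$\rho_i+\pi_i(\mu+s)+\sum_{j\in D}\pi_jv_j=0.\tag{9}$$

If $|D|\ge2$, then (F1) allows a choice of $i$ and $s$ with $0<s<u(D)$. Starting from $v_j=su_j/u(D)$, we can shift a small amount between any two arcs of $D$. So the $\pi_j$, $j\in D$, are all equal.

If $D\ne\emptyset$, subtract a multiple of $p-c(J)$ to make $\pi_j=0$ on $D$. Since $u_i>\mu$ on $L^+$, varying $s$ in (9) then gives $\pi_i=0$ on $L^+$. If $D=\emptyset$, use the subtraction instead to make $\pi_i=0$ for the single arc of $L^+$. In either case, (9) now gives $\rho_i=0$ on $H$, and we are left with

$$h=\sum_{j\in C^+}\rho_jz_j+\sum_{j\in L^-}(\pi_jv_j+\rho_jz_j).$$

*Step 3: one arc of $C^+\cup L^-$.* Put such an arc $j$ in a state $(1,t)$ with $c_j=\psi(t)$. Let $k$ be the least index in $\{1,\dots,r\}$ with $t\le w_k$, or $k=r$ if there is none, and let $d=(w_k-\mu-t)^+$. Then $d\le a_k-\mu$, and $\psi(t)=w_k-k\mu-d$ by (6). Put each arc $i\in\{i_1,\dots,i_k\}$ in the state $(1,u_i)$. This gives

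$$v(I)=w_k\le\mu+v(J)+d,\qquad p=w_k-k\mu=c(J)+d.$$

If $i_k\in L^+$, lower $v_{i_k}$ by $d$. If $i_k\in C^-$, send $d$ units through $K$, as (8) permits. Either move removes $d$ from both relations. We obtain a point of $F$ at which $j$ is the only arc of $C^+\cup L^-$ not in the state $(0,0)$. Hence $\pi_jt+\rho_j=0$.

By Proposition 1, this equation holds for one value of $t$ when $j\in C^+$, where $\pi_j=0$ already, and for two values when $j\in L^-$. Therefore $h=0$. $\square$

### 2.3. Comparison of proofs

The proof in [1] has five ingredients:

1. the facet property of the unlifted inequality, whose proof is left to a research report;
2. the exact solution of a parametric mixed 0–1 lifting problem, by an exchange argument and a separate analysis of flow on $K$;
3. superadditivity of the resulting function, stated without proof;
4. the theorem on sequence independent lifting [5,14];
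5. the lifting coefficients of [4].

Above, Steps 1 and 2 do the work of the first ingredient, and Proposition 1 does the work of the last. The other three are replaced by Proposition 2 and the single construction in Step 3. The saving comes from assigning an integer $m_j$ to each arc of $J$ and comparing the sum of these integers with $|A|$. The second inequality in (7) supplies what superadditivity of $\phi$ would otherwise supply, and needs no case analysis. We are not aware of an earlier proof of the theorem along these lines.

Several of our tools are borrowed. The function $\psi$ is that of Marchand and Wolsey [8]. Viewing pairs of lifting coefficients as lines that touch a lifting function twice is due to Gu et al. [4]. Splitting on $|A|$ extends the usual two-case proof of the flow cover inequality (see [9,13]). Complementing variables and identifying a facet through the equations it satisfies are standard [9].

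**Example.** Take the instance of [1], with balance constraint $y_1+y_2+y_3+y_4-y_5-y_6-y_7\le3$ and $u=(6,4,6,8,5,2,12)$. Let $C^+=\{1\}$, $C^-=\{5\}$, $L^+=\{2,3\}$, $L^-=\{7\}$ and $K=\{6\}$. Then $\mu=2$ and $(w_1,w_2,w_3)=(6,11,15)$. The chords for arc 7 join $(0,0)$, $(4,4)$, $(9,7)$ and $(12,8)$. They give

$$y_1+2(1-x_1)+y_2-2x_2+y_3-2x_3+3(1-x_5)-y_6+\alpha y_7+\beta x_7\le6$$

with $(\alpha,\beta)=(-1,0)$, $(-\tfrac35,-\tfrac85)$ or $(-\tfrac13,-4)$.

Here $S$ is full-dimensional but $S^0$ is not, since $u_5-\mu=3>u(K)$. So the theorem does not apply, but its proof does. Step 2 needs only $u_5-\mu\le u(D)=8$. Step 3 meets the case $i_k\in C^-$ only for $t=9$, where $d=0$. Hence all three inequalities define facets.

## 3. A boundary case

Suppose that the upper bound in (F1) is read as $b+u(N^-)$ with $L^-$ included, that is, as $\mu+u(D)+u(L^-)$. By (8), any instance that meets the hypotheses of Theorem 3 only under this reading satisfies

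$$C^+=L^+=\emptyset,\qquad|K|\ge2,\qquad r\ge1,\qquad a_1=\dots=a_r=\mu+u(K).\tag{10}$$

The same argument decides these instances.

**Proposition 4.** *Suppose that $S^0$ is full-dimensional and (10) holds. Then (1) is facet-defining for $\operatorname{conv}(S)$ if and only if some $j\in L^-$ has a state $(1,t)$ in which $c_j=\psi(t)$ and this value is not an integer multiple of $u(K)$.*

**Proof.** Every $w_k-k\mu$ is an integer multiple of $u(K)$. If the state exists, the point built from it in Step 3 therefore has $0<d<u(K)$, and $d$ may be distributed freely over $K$. So the $\pi_j$ are equal on $K=D$. This was the only use of the upper bound in (F1), and the rest of the proof of Theorem 3 is unchanged.

Suppose there is no such state. At a point of $F$, the proof of Proposition 2 shows that (7) is tight, so $c_j=\psi(v_j)$ for all $j\in J$. Then $c(L^-)$ is an integer multiple of $u(K)$, and so is $p=|A|\,u(K)$. Hence $v(K)=p-c(L^-)$ equals $0$ or $u(K)$. For two distinct arcs $j,j'\in K$, the equation $v_j/u_j=v_{j'}/u_{j'}$ thus holds on $F$. It is independent of $p=c(J)$, so (1) defines no facet. $\square$

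The negative case occurs. Take $N^+=\emptyset$, $b=-2$, $u=(3,1,1,3)$, $C^-=\{1\}$, $K=\{2,3\}$, $L^-=\{4\}$ and $(\alpha_4,\beta_4)=(0,-2)$. Then (1) is the sum of the two valid inequalities $1-x_1-x_4-y_j\le0$, $j=2,3$. So the theorem is false under the looser reading, and Theorem 3 and Proposition 4 together decide every instance admitted by either reading.

## References

[1] A. Atamtürk, Flow pack facets of the single node fixed-charge flow polytope, *Oper. Res. Lett.* 29 (2001) 107–114.

[2] A. Atamtürk, Sequence independent lifting for mixed-integer programming, *Oper. Res.* 52 (2004) 487–490.

[3] A. Atamtürk, B. Tezel, S. Küçükyavuz, Path cover and path pack inequalities for the capacitated fixed-charge network flow problem, arXiv:1705.05920, 2017.

[4] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted flow cover inequalities for mixed 0–1 integer programs, *Math. Programming* 85 (1999) 439–467.

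[5] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Sequence independent lifting in mixed integer programming, *J. Combin. Optim.* 4 (2000) 109–129.

[6] K. Li, Y.-R. Wang, W.-K. Chen, Y.-H. Dai, On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints, arXiv:2601.18358, 2026.

[7] Q. Louveaux, L.A. Wolsey, Lifting, superadditivity, mixed integer rounding and single node flow sets revisited, *Ann. Oper. Res.* 153 (2007) 47–77.

[8] H. Marchand, L.A. Wolsey, The 0–1 knapsack problem with a single continuous variable, *Math. Programming* 85 (1999) 15–33.

[9] G.L. Nemhauser, L.A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York, 1988.

[10] M.W. Padberg, T.J. Van Roy, L.A. Wolsey, Valid linear inequalities for fixed charge problems, *Oper. Res.* 33 (1985) 842–861.

[11] X. Shi, O.A. Prokopyev, B. Zeng, Sequence independent lifting for a set of submodular maximization problems, *Math. Programming* 196 (2022) 69–114.

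[12] J.I.A. Stallaert, The complementary class of generalized flow cover inequalities, *Discrete Appl. Math.* 77 (1997) 73–80.

[13] T.J. Van Roy, L.A. Wolsey, Valid inequalities for mixed 0–1 programs, *Discrete Appl. Math.* 14 (1986) 199–213.

[14] L.A. Wolsey, Valid inequalities and superadditivity for 0/1 integer programs, *Math. Oper. Res.* 2 (1977) 66–77.
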